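\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cl}{cl}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hmax}{h_{\max}}

\begin{document}
\title{\textbf{Convergence to Complete Pareto Fronts for the Inexact Restoration Direct Multisearch Filter Method}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
DMS-FILTER-IR is a direct search method for constrained multiobjective optimization, introduced by Silva and Cust\'odio. Its main convergence theorem assumes dense directions and yields a critical point of an auxiliary problem, for which every feasible point is critical. In this work, we show that much more holds when step sizes are refined across the whole list of nondominated points. Feasible limit points exist, and each point of the front that they define is attained at an asymptotic KKT point of the original problem, with no constraint qualification. For convex problems, this front is the complete Pareto front. For nonconvex problems, each connected regular piece of the Pareto front is recovered entirely or not at all. If the functions are smooth and the unrelaxable constraints are bounds, coordinate directions suffice, whatever the geometry of the nonlinear constraints. With Lipschitz gradients, a run stopped at step size $\eps$ approximates a convex front within $\mathcal O(\sqrt\eps)$, and an example attains this order.
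\end{abstract}

\section{Introduction}\label{sec:int}

A problem with conflicting objectives is solved by a set of trade-offs, its Pareto front~\cite{miettinen}. A method that approximates this set should be judged on two counts: the points that it returns should be close to optimal, and no part of the front should be missing. Both are harder to guarantee when objectives and constraints are known only through their values.

Direct Multisearch (DMS)~\cite{dms} addresses such problems by polling around the members of a list of nondominated points. The theory of list-based methods has concentrated on the first count. With asymptotically dense directions, stationarity was proved for a limit point of DMS, and for limits of linked sequences of DFMO~\cite{dfmo} and DMulti-MADS~\cite{dmulti,dmultipb}. For smooth unconstrained problems, complexity bounds are available for one point of the list~\cite{wcc} and for all of them~\cite{liuzzilucidi}, assuming that the poll set contains a direction of simultaneous descent whenever one exists. Stationarity of all limit points is also known for front descent methods, which use gradients~\cite{lapucci}. None of these statements excludes a limit front with gaps, even for convex problems. Coverage guarantees exist for archive-based stochastic methods, where they rest on sampling throughout the domain~\cite{schuetze}.

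Nonlinear constraints bring a second difficulty, since a fixed finite set of directions may contain no feasible descent direction. For one objective, Audet and Dennis~\cite{audetfilter} combined pattern search with the filter of Fletcher and Leyffer~\cite{fletcher}. Their optimality conditions depend on the directions chosen and fall short of stationarity for the original problem (see~\cite[Section 4.2.1]{survey}). The progressive barrier~\cite{pb}, its recent mesh-free version~\cite{adspb}, and the method of~\cite{pip} turn to dense directions. Finitely many directions are enough for methods that drive an explicit penalty or barrier parameter~\cite{brilli,lewis}. For several objectives, the model-based filter method of~\cite{berkemeier} finds a single KKT point under a constraint qualification.

The work closest to ours is that of Silva and Cust\'odio~\cite{source}. Their algorithm, DMS-FILTER-IR, appends the constraint violation $h$ to the objectives $F$ and attempts an inexact restoration at infeasible iterates. Their main result~\cite[Theorems 3.19 and 3.20]{source} states that a refined point with a nonempty hypertangent cone and dense refining directions is Pareto-Clarke critical for $(F,h)$. Every feasible point has this property, because it minimizes $h$. Criticality for the original problem is obtained if, in addition, the refining subsequence is feasible and integer lattices are used~\cite[Corollaries 3.22 and 3.23]{source}. A feasible limit point is obtained if infinitely many suitable restorations succeed~\cite[Theorem 3.21]{source}. Coordinate directions, which performed best in their experiments, are not covered by the criticality results.

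In this work, we keep the algorithm and ask only that iterates be selected so that step sizes are refined across the whole list. Choosing a point with the largest step size is enough. Our main result, Theorem~\ref{th:main}, shows that feasible refined points exist and that, for \emph{every} convex scalarization at once, one of the best of them satisfies asymptotic KKT conditions for the scalarized constrained problem. Thus, the whole limit front consists of stationary values of the original problem. Both globalization strategies are covered, and no hypertangent cone is involved, so equality constraints are allowed. For smooth functions, dense directions are not needed either. We deduce that the limit front is the complete Pareto front in the convex case, and that in general it cannot stop inside a regular piece of that front. We also bound the error at termination. As far as we know, these are the first coverage results for DMS that rely only on local polling. With one objective, they give a filter pattern search that reaches KKT points with a fixed set of directions.

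The proofs start from one observation. After an unsuccessful iteration, all poll points are dominated by the \emph{list}, which is much more than failing to dominate the poll center. As a result, the list contains an unsuccessful poll center for every monotone function of $(F,h)$, and in particular for every smoothed scalarization and every penalty parameter. Classical arguments for direct search~\cite{kolda,lewis} and for quadratic penalties~\cite{bertsekas} can then be applied to functions that the algorithm never forms.

Section~\ref{sec:alg} recalls the algorithm, and Section~\ref{sec:conv} contains its asymptotic analysis. Error bounds are derived in Section~\ref{sec:rate}. The examples in Section~\ref{sec:ex} mark the limits of the results, and Section~\ref{sec:end} concludes.

\section{The inexact restoration DMS filter algorithm}\label{sec:alg}

We study the problem
\begin{equation}\label{MOO}
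\min_{x\in X}\ F(x)=(f_1(x),\ldots,f_m(x))^\top\quad\text{s.t.}\quad C(x)=(c_1(x),\ldots,c_p(x))^\top\le0,
\end{equation}
where $m\ge1$, the set $X\subseteq\R^n$ of unrelaxable constraints is closed, and $F$ and $C$ are locally Lipschitz on $\R^n$. They are evaluated only on $X$. An equality constraint is written as two inequalities. The feasible region $\Upsilon=\{x\in X\mid C(x)\le0\}$ is assumed nonempty.

Norms are Euclidean unless indicated, inequalities and positive parts of vectors are componentwise, $\one$ is a vector of ones, and $\Delta$ is the unit simplex of $\R^m$. A vector $u$ dominates $v$ if $u\le v$ and $u\ne v$. The Pareto front $\mathcal P$ is the set of nondominated elements of $F(\Upsilon)$. A point $x\in\Upsilon$ is weakly efficient if no $y\in\Upsilon$ satisfies $f_j(y)<f_j(x)$ for all $j$.

We use the violation function implemented in~\cite{source} and, given $\hmax>0$, set
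\[
h(x)=\|C(x)_+\|^2,\qquad \bar F=(F,h),\qquad \bar X=\{x\in X\mid h(x)\le\hmax\}.
\]
The algorithm stores a finite list $L_k$ of points, each with its own step size. At iteration $k$, with step size $\alpha_k$, a trial point $y$ is \emph{rejected} if $y\notin\bar X$ or
\begin{equation}\label{reject}
\bar F(z)\le\bar F(y)+\bar\rho(\alpha_k)\one\quad\text{for some }z\in L_k.
\end{equation}
Here $\bar\rho$ is either zero or a forcing function, that is, positive, continuous, and nondecreasing, with $\bar\rho(t)/t\to0$ as $t\downarrow0$. (For $\bar\rho=0$, it makes no difference below whether a new point that ties with a list point is admitted.) To \emph{test} a finite set of trial points means the following. If all are rejected, nothing changes. Otherwise, those not rejected join the list, the points whose $\bar F$-value is dominated by that of another member are removed, and the iteration is \emph{successful}. Consequently,
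\begin{equation}\label{monotone}
\text{if } z\in L_k \text{ and } k'\ge k, \text{ then } \bar F(z')\le\bar F(z)\text{ for some }z'\in L_{k'}.
\end{equation}
Algorithm~\ref{alg} states the method.

\begin{algorithm}[ht]
\caption{DMS-FILTER-IR~\cite{source}}\label{alg}
\small
\textbf{Initialization.} Take $x_0\in\bar X$, $\alpha_0>0$, $0<\beta_1\le\beta_2<1\le\gamma$, and a continuous $\xi:(0,\infty)\to(0,1)$ with $\xi(t)\to0$ as $t\downarrow0$. Let $L_0=\{(x_0;\alpha_0)\}$.

\textbf{For} $k=0,1,2,\ldots$
\begin{enumerate}
\item \textbf{Selection.} Pick $(x_k;\alpha_k)\in L_k$.
\item \textbf{Search.} Test a finite, possibly empty, set of points. On success, go to 5.
\item \textbf{Inexact restoration.} If $h(x_k)>0$, test a point
\[
y_k^*\in\argmin\{\|y-x_k\|\mid y\in X,\ h(y)\le\xi(\alpha_k)h(x_k)\}.
\]
On success, go to 5.
\item \textbf{Poll.} Take a finite positive spanning set $D_k$, with norms in a fixed interval $[d_{\min},d_{\max}]\subset(0,\infty)$, and test $P_k=\{x_k+\alpha_kd\mid d\in D_k\}$.
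\item \textbf{Update.} After a success, give the new points, and $x_k$ if it is still listed, a step size in $[\alpha_k,\gamma\alpha_k]$. Otherwise, give $x_k$ a step size in $[\beta_1\alpha_k,\beta_2\alpha_k]$. Call the resulting list $L_{k+1}$.
\end{enumerate}
\end{algorithm}

\section{Convergence analysis}\label{sec:conv}

We first describe the lists at the moments when all step sizes have become small. We then introduce the stationarity conditions and prove the convergence results.

\subsection{Globalization strategies}

The next three assumptions are in force in Sections~\ref{sec:conv} and~\ref{sec:rate}. The first two are of the usual kind.

\begin{assumption}\label{as:compact}
The points of all lists belong to a compact set $\mathcal S\subseteq X$.
\end{assumption}

\begin{assumption}\label{as:glob}
One of the following strategies is used.
\begin{enumerate}
\item[(i)] Sufficient decrease: $\bar\rho$ is a forcing function.
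\item[(ii)] Integer lattices: $\bar\rho=0$, and the step sizes are bounded and belong to $\alpha_0\tau^{\mathbb Z}$ for a rational $\tau>1$. The trial points of iteration $k$ lie in the mesh $E_k+\alpha_kG\mathbb Z^n$, where $G$ is a fixed nonsingular matrix and $E_k$ is the set of points already evaluated. The restoration problem is restricted to this mesh and has a solution there.
\end{enumerate}
\end{assumption}

In case (i), the restoration problem always has a solution, since $\Upsilon\neq\emptyset$. We never assume that a restoration step is successful. The third assumption concerns Step~1, which is left free in the analysis of~\cite{source}.

\begin{assumption}\label{as:select}
There are tolerances $\alpha_0>\eps_1>\eps_2>\cdots$, tending to zero, that divide the run into consecutive, possibly empty, stages. During stage $\ell$, the iterate is selected by any criterion among the points with step size larger than $\eps_\ell$. The stage ends when there is no such point.
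\end{assumption}

Always selecting a largest step size, as one option of DMulti-MADS does~\cite{dmulti}, satisfies this assumption for every sequence of tolerances. We write $L^\ell$ for the list at the end of stage $\ell$.

\begin{proposition}\label{pr:stage}
Every stage is finite. Each $x\in L^\ell$ is the iterate of an unsuccessful iteration $k$, performed before the end of stage $\ell$, with $\eps_\ell<\alpha_k\le\eps_\ell/\beta_1$.
\end{proposition}

\begin{proof}
Suppose that stage $\ell$ never ends, so that $\alpha_k>\eps_\ell$ for all $k$. Each successful iteration $k$ places some new point $y_k$ in $L_{k+1}$. Under sufficient decrease, \eqref{reject} and~\eqref{monotone} give $\|\bar F(y_k)-\bar F(y_{k'})\|_\infty>\bar\rho(\eps_\ell)$ for successful $k<k'$, while $\bar F(\mathcal S)$ is bounded. Under integer lattices, $\alpha_k$ takes finitely many values, all integer multiples of some $a>0$. Then the $y_k$ are distinct elements of the finite set $\mathcal S\cap(x_0+aG\mathbb Z^n)$. In both cases there are finitely many successes. After the last one, every iteration multiplies one of finitely many step sizes by at most $\beta_2$, contradicting $\alpha_k>\eps_\ell$.

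All iterations up to the end of stage $\ell$ have $\alpha_k>\eps_\ell$. Hence, the initialization and the successful iterations assign only step sizes larger than $\eps_\ell$. The step size of $x\in L^\ell$ is at most $\eps_\ell$, so it was assigned by an unsuccessful iteration with $x_k=x$ and $\beta_1\alpha_k\le\eps_\ell$.
\end{proof}

We call this iteration the \emph{closing iteration} of $x$. For the directions, we consider a smooth and a nonsmooth setting.

\begin{assumption}\label{as:dir}
One of the following conditions holds.
\begin{enumerate}
\item[(S)] $F$ and $C$ are continuously differentiable, $X$ is convex, and there is $\kappa>0$ such that, for all unsuccessful $k$, all $g\in\R^n$, and all $y\in X$,
\begin{equation}\label{conform}
g^\top(x_k-y)\le\kappa\big(\delta_k(g)\|x_k-y\|+\alpha_k\|g\|\big),
\end{equation}
where $\delta_k(g)=\max\big(\{0\}\cup\{-g^\top d\mid d\in D_k,\ x_k+\alpha_kd\in X\}\big)$.
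\item[(N)] There is a function $\theta$, with $\theta(t)\to0$ as $t\downarrow0$, such that, for all unsuccessful $k$, every $w\in X$ with $\|w-x_k\|=\alpha_k$ is within distance $\theta(\alpha_k)\alpha_k$ of $P_k\cap X$.
\end{enumerate}
\end{assumption}

Inequality~\eqref{conform} is a form of the usual requirement that directions conform to $X$~\cite{kolda}, and does not involve $C$. For $X=\R^n$, it holds for any fixed positive spanning set. If $X$ is a box and $D_k$ contains the coordinate directions $\pm e_i$, it holds with $\kappa=\sqrt n$. Indeed, if $|(x_k-y)_i|\ge\alpha_k$, the $i$-th coordinate step towards $y$ stays in $X$, so that $g_i(x_k-y)_i\le\delta_k(g)|(x_k-y)_i|$. Otherwise, this term is at most $\alpha_k|g_i|$.

Condition (N) is a density requirement on the poll sets themselves. Under sufficient decrease it can be met for any closed $X$, by polling a finite net of $\{w\in X\mid\|w-x_k\|=\alpha_k\}$ along with the coordinate directions. The function $\theta$ may tend to zero arbitrarily slowly.

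\subsection{Sequences and stationarity}

As in~\cite{source}, a refining subsequence consists of unsuccessful iterates whose step sizes tend to zero, and its limit, if it exists, is a refined point. We consider all refined points together. They form the compact set
\[
\mathcal R=\bigcap_{t>0}\cl\{x_k\mid k\text{ unsuccessful},\ \alpha_k\le t\}.
\]

\begin{definition}
Let $\mathcal R_0=\mathcal R\cap\Upsilon$. The limit front $\mathcal F$ of the run is the set of nondominated elements of $F(\mathcal R_0)$.
\end{definition}

We write $\partial$ and $N_Y$ for the limiting subdifferential and the limiting normal cone to a closed set $Y$. They are contained in their Clarke counterparts, and reduce to the usual objects for continuously differentiable or convex data. The following facts, for locally Lipschitz functions, are found in~\cite[Chapters 6 and 8--10]{rw}. The map $\partial\varphi$ is locally bounded, and $\partial\varphi$ and $N_Y$ have closed graphs. A local minimizer $x$ of $\varphi$ on $Y$ satisfies $0\in\partial\varphi(x)+N_Y(x)$. If $\psi$ is convex and nondecreasing in each variable, and $H=(H_1,\ldots,H_q)$, then
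\begin{equation}\label{chain}
\partial(\psi\circ H)(x)\subseteq\bigcup_{u\in\partial\psi(H(x))}\ \sum_{i=1}^q u_i\,\partial H_i(x),
\end{equation}
which includes the sum rule. Finally, the Clarke tangent cone $T^{Cl}_Y(x)$ is the polar of $N_Y(x)$.

\begin{definition}\label{def:kkt}
A point $\bar x\in\Upsilon$ is an asymptotic Pareto-KKT point, with weight $\lambda\in\Delta$, if there are $x^r\to\bar x$ in $X$, $\lambda^r\to\lambda$ in $\Delta$, $\mu_r>0$, and $\omega^r\to0$ such that the vectors $\nu^r=2\mu_rC(x^r)_+$ satisfy $(\nu^r)^\top C(x^r)\to0$ and
\begin{equation}\label{akkt}
\omega^r\in\sum_{j=1}^m\lambda^r_j\,\partial f_j(x^r)+\sum_{i=1}^p\nu_i^r\,\partial c_i(x^r)+N_X(x^r).
\end{equation}
It is a Pareto-KKT point, with weight $\lambda$, if there is $\nu\ge0$ with $\nu^\top C(\bar x)=0$ and $0\in\sum_j\lambda_j\partial f_j(\bar x)+\sum_i\nu_i\partial c_i(\bar x)+N_X(\bar x)$.
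\end{definition}

The first notion is a multiobjective nonsmooth version of the sequential optimality conditions of~\cite{pakkt,cakkt}. We also call $\bar x\in\Upsilon$ \emph{Pareto-Clarke critical} for Problem~\eqref{MOO} if each $d\in T_\Upsilon^{Cl}(\bar x)$ has an index $j$ with $f_j^\circ(\bar x;d)\ge0$. Here $f_j^\circ$ is Clarke's directional derivative in $\R^n$, since the Clarke-Jahn derivative used in~\cite{source} requires hypertangent vectors. For continuously differentiable $F$, this is the Pareto-Clarke-KKT criticality of~\cite[Definition 3.16]{source}.

The next proposition relates these notions, by known arguments. The hypothesis in (a) is quasinormality~\cite{bertsekas}, which is weaker than the Mangasarian-Fromovitz condition. For smooth single-objective problems, the boundedness of multipliers used in (b) is proved in~\cite{errorbound}, and (c) has a counterpart in~\cite{cakkt}.

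\begin{proposition}\label{pr:kkt}
Let $\bar x$ be an asymptotic Pareto-KKT point with weight $\lambda$.
\begin{enumerate}
\item[(a)] Suppose there is no nonzero $\nu\ge0$ such that $0\in\sum_i\nu_i\partial c_i(\bar x)+N_X(\bar x)$ and some points of $X$ arbitrarily close to $\bar x$ violate all constraints with $\nu_i>0$. Then $\bar x$ is a Pareto-KKT point with weight $\lambda$.
\item[(b)] Suppose that $X$ is convex, each $c_i$ is continuously differentiable or convex, and, for some $M>0$, the error bound
\begin{equation}\label{eb}
\dist(x,\Upsilon)\le M\|C(x)_+\|
\end{equation}
holds for $x\in X$ near $\bar x$. Then $\bar x$ is a Pareto-KKT point with weight $\lambda$, and is Pareto-Clarke critical for Problem~\eqref{MOO}.
\item[(c)] If $X$ and all $f_j$ and $c_i$ are convex, then $\bar x$ minimizes $\lambda^\top F$ on $\Upsilon$.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $\omega^r=g^r+q^r+n^r$, according to the three terms in~\eqref{akkt}. The sequence $\{g^r\}$ is bounded, and $(\nu^r)^\top C(x^r)=\|\nu^r\|\,\|C(x^r)_+\|\ge0$. If $\{\nu^r\}$ has a bounded subsequence, taking limits in~\eqref{akkt} shows that $\bar x$ is a Pareto-KKT point.

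(a) Otherwise, dividing~\eqref{akkt} by $\|\nu^r\|$ and taking limits along a subsequence produces a vector $\nu$ of the excluded kind.

(b) Take a large $r$ with $\nu^r\ne0$, let $y^r$ be a point of $\Upsilon$ nearest to $x^r$, and put $t_r=\|x^r-y^r\|>0$. Smoothness or convexity gives $0\ge c_i(y^r)\ge c_i(x^r)+\zeta^\top(y^r-x^r)-o(t_r)$ for $\zeta\in\partial c_i(x^r)$. Multiplying by $\nu_i^r$, summing, and using~\eqref{eb}, we get
\[
(q^r)^\top(x^r-y^r)\ge\|\nu^r\|\,t_r\,\big(1/M-o(1)\big).
\]
Since $(n^r)^\top(x^r-y^r)\ge0$, the left side is at most $\|\omega^r-g^r\|t_r$. Thus, $\{\nu^r\}$ is bounded.

Any $d\in T^{Cl}_\Upsilon(\bar x)$ is a limit of quotients $(y-\bar x)/t$ with $y\in\Upsilon$ and $t\downarrow0$. Its inner product with the elements of $N_X(\bar x)$, and with the subgradients of the active constraints, is therefore nonpositive. The Pareto-KKT inclusion then provides $j$ and $\zeta\in\partial f_j(\bar x)$ with $0\le\zeta^\top d\le f_j^\circ(\bar x;d)$.

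(c) For $y\in\Upsilon$, convexity and $(n^r)^\top(y-x^r)\le0$ give
\[
(\lambda^r)^\top F(y)\ge(\lambda^r)^\top F(y)+(\nu^r)^\top C(y)\ge(\lambda^r)^\top F(x^r)+(\omega^r)^\top(y-x^r).
\]
It remains to let $r\to\infty$.
\end{proof}

Different parts of the limit front will be reached through different scalarizations.

\begin{definition}
A scalarization is a convex function $s:\R^m\to\R$ with $\partial s(v)\subseteq\Delta$ for all $v$.
\end{definition}

Examples are the weighted sums $\lambda^\top v$, with $\lambda\in\Delta$, and the Chebyshev functions $s^u(v)=\max_j(v_j-u_j)$, with $u\in\R^m$. A scalarization is nondecreasing and $1$-Lipschitz, and satisfies $s(v+t\one)=s(v)+t$. For $\mu>0$, its Moreau envelope $s_\mu(v)=\min_w\{s(w)+\frac\mu2\|w-v\|^2\}$ is convex and has the $\mu$-Lipschitz gradient $\mu(v-w)\in\partial s(w)$, where $w$ is the minimizer~\cite{rw}. Hence, $s_\mu$ is also a scalarization, and
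\begin{equation}\label{moreau}
s-\frac1{2\mu}\le s_\mu\le s,\qquad \nabla s_\mu(v)\in\partial s(w)\ \text{ for some $w$ with }\|w-v\|\le\frac1\mu.
\end{equation}

\subsection{DMS-FILTER-IR convergence results}

The following proposition is the observation announced in the introduction.

\begin{proposition}\label{pr:key}
Let $\Psi:\R^{m+1}\to\R$ be continuous and nondecreasing in each variable, and let $x^\ell$ minimize $\Psi\circ\bar F$ over $L^\ell$.
\begin{enumerate}
\item[(a)] If the closing iteration of $x^\ell$ has step size $a_\ell$, then each of its trial points $y\in\bar X$ satisfies
\[
\Psi(\bar F(x^\ell))\le\Psi\big(\bar F(y)+\bar\rho(a_\ell)\one\big).
\]
\item[(b)] Every limit point of $\{x^\ell\}$ belongs to $\mathcal R$ and minimizes $\Psi\circ\bar F$ over $\mathcal R$. No point of any list has a smaller value.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) The point $y$ was rejected. By~\eqref{reject} and~\eqref{monotone}, some $z\in L^\ell$ satisfies $\bar F(z)\le\bar F(y)+\bar\rho(a_\ell)\one$. Apply $\Psi$ and use $\Psi(\bar F(x^\ell))\le\Psi(\bar F(z))$.

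(b) By~\eqref{monotone} and Assumption~\ref{as:compact}, $\min_{L_k}\Psi\circ\bar F$ is nonincreasing in $k$ and has a finite limit. The value of $\Psi\circ\bar F$ is at least this limit at every list point and, by continuity, on $\mathcal R$. A limit point of $\{x^\ell\}$ attains the limit, and belongs to $\mathcal R$ by Proposition~\ref{pr:stage}.
\end{proof}

Under (N), we use the following criterion for stationarity.

\begin{proposition}\label{pr:sphere}
Let $Y$ be closed and $\varphi$ locally Lipschitz. Let $x^\ell\to\bar x$, let $a_\ell,\sigma_\ell>0$ tend to zero, and let $z^\ell\in Y$ satisfy $\|z^\ell-x^\ell\|\le a_\ell/2$. If $\varphi(w)\ge\varphi(z^\ell)-\sigma_\ell a_\ell$ for all $w\in Y$ with $\|w-x^\ell\|=a_\ell$, then $0\in\partial\varphi(\bar x)+N_Y(\bar x)$.
\end{proposition}

\begin{proof}
Let $w^\ell$ minimize $\varphi+4\sigma_\ell\|\cdot-x^\ell\|$ over $\{w\in Y\mid\|w-x^\ell\|\le a_\ell\}$. This function is at most $\varphi(z^\ell)+2\sigma_\ell a_\ell$ at $z^\ell$, and at least $\varphi(z^\ell)+3\sigma_\ell a_\ell$ at the points of $Y$ on the bounding sphere. So $w^\ell$ is a local minimizer on $Y$, and $\dist(0,\partial\varphi(w^\ell)+N_Y(w^\ell))\le4\sigma_\ell$. The claim follows because $w^\ell\to\bar x$.
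\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:compact}--\ref{as:select} and~\ref{as:dir} hold.
\begin{enumerate}
\item[(a)] The set $\mathcal R_0$ of feasible refined points is nonempty and compact. For every feasible $z$ that ever enters the list, there is $\bar x\in\mathcal R_0$ with $F(\bar x)\le F(z)$.
\item[(b)] For every scalarization $s$, some minimizer $\bar x$ of $s\circ F$ over $\mathcal R_0$ is an asymptotic Pareto-KKT point of Problem~\eqref{MOO}, with a weight $\lambda\in\partial s(F(\bar x))$.
\item[(c)] Every point of the limit front $\mathcal F$ is the image of an asymptotic Pareto-KKT point in $\mathcal R_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $x^\ell$ minimize $h$ over $L^\ell$. If $h(x^\ell)>0$, its closing iteration tested a restoration point, which lies in $\bar X$. Proposition~\ref{pr:key}(a), with $\Psi$ the last coordinate, gives $h(x^\ell)\le\xi(a_\ell)h(x^\ell)+\bar\rho(a_\ell)$. In all cases,
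\begin{equation}\label{minh}
\min_{x\in L^\ell}h(x)\le\frac{\bar\rho(a_\ell)}{1-\xi(a_\ell)},\qquad\text{with }a_\ell\le\eps_\ell/\beta_1.
\end{equation}
The bound tends to zero, so the limit points of $\{x^\ell\}$ lie in $\mathcal R_0$. This set is compact because $\Upsilon$ is closed. For the last assertion, apply Proposition~\ref{pr:key}(b) with $\Psi(v)=\max_{j\le m+1}(v_j-\bar F_j(z))$.

(b) Put $s^*=\min_{\mathcal R_0}s\circ F$. For each $\mu>0$, let
\[
\Psi(v,t)=s_\mu(v)+\mu t,\qquad\Phi_\mu=\Psi\circ\bar F=s_\mu\circ F+\mu h,
\]
and let $\hat x_\mu$ be a limit point of minimizers $x^\ell$ of $\Phi_\mu$ over $L^\ell$. By Proposition~\ref{pr:key}(b), $\hat x_\mu$ minimizes $\Phi_\mu$ over $\mathcal R$. Comparing with the points of $\mathcal R_0$ and using~\eqref{moreau},
\begin{equation}\label{pen}
s(F(\hat x_\mu))+\mu h(\hat x_\mu)\le s^*+\frac1{2\mu}.
\end{equation}
Since $s\circ F$ is bounded on $\mathcal S$, we have $h(\hat x_\mu)\to0$ as $\mu\to\infty$. We claim that, whenever $h(\hat x_\mu)<\hmax$,
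\begin{equation}\label{penstat}
0\in\partial\Phi_\mu(\hat x_\mu)+N_X(\hat x_\mu).
\end{equation}

Fix such a $\mu$ and pass to a subsequence with $x^\ell\to\hat x_\mu$. Let $k=k(\ell)$ be the closing iteration of $x^\ell$, whose step size $a_\ell$ tends to zero. For large $\ell$, continuity of $h$ gives $P_k\cap X\subseteq\bar X$. Therefore, by Proposition~\ref{pr:key}(a),
\begin{equation}\label{poll}
\Phi_\mu(y)\ge\Phi_\mu(x^\ell)-(1+\mu)\bar\rho(a_\ell)\qquad\text{for all }y\in P_k\cap X.
\end{equation}
Under (S), $\Phi_\mu$ is continuously differentiable. The mean value theorem and~\eqref{poll} give
\[
\delta_k(\nabla\Phi_\mu(x^\ell))\le(1+\mu)\frac{\bar\rho(a_\ell)}{a_\ell}+d_{\max}\max_{\|z-x^\ell\|\le a_\ell d_{\max}}\|\nabla\Phi_\mu(z)-\nabla\Phi_\mu(x^\ell)\|\longrightarrow0.
\]
Taking limits in~\eqref{conform}, we find $\nabla\Phi_\mu(\hat x_\mu)^\top(\hat x_\mu-y)\le0$ for every $y\in X$, which is~\eqref{penstat}. Under (N), let $\Lambda$ be a Lipschitz constant of $\Phi_\mu$ near $\hat x_\mu$. By~\eqref{poll}, every $w\in X$ with $\|w-x^\ell\|=a_\ell$ satisfies
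\[
\Phi_\mu(w)\ge\Phi_\mu(x^\ell)-(1+\mu)\bar\rho(a_\ell)-\Lambda\theta(a_\ell)a_\ell .
\]
Proposition~\ref{pr:sphere}, with $Y=X$ and $z^\ell=x^\ell$, gives~\eqref{penstat} again.

Now choose $\mu_r\to\infty$ such that $\hat x_{\mu_r}\to\bar x$ and $\lambda^r=\nabla s_{\mu_r}(F(\hat x_{\mu_r}))\to\lambda$. Then $\bar x\in\mathcal R_0$, so $s(F(\bar x))\ge s^*$. Inequality~\eqref{pen} forces $s(F(\bar x))=s^*$ and $\mu_rh(\hat x_{\mu_r})\to0$. By~\eqref{moreau}, $\lambda\in\partial s(F(\bar x))$. Applying~\eqref{chain} to~\eqref{penstat}, with $H=(F,C)$, gives~\eqref{akkt} at the points $\hat x_{\mu_r}$, with $\omega^r=0$ and $\nu^r=2\mu_rC(\hat x_{\mu_r})_+$. Lastly, $(\nu^r)^\top C(\hat x_{\mu_r})=2\mu_rh(\hat x_{\mu_r})\to0$.

(c) Given $u\in\mathcal F$, apply (b) to $s^u$. Since $s^*\le0$, we have $F(\bar x)\le u$. Equality holds because $u$ is nondominated in $F(\mathcal R_0)$.
\end{proof}

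The proof uses the restoration step only through $y_k^*\in X$ and $h(y_k^*)\le\xi(\alpha_k)h(x_k)$, so the distance need not be minimized. If $x_0$ is feasible, the step can be omitted, since then $\min_{L_k}h=0$ for all $k$.

Assumption~\ref{as:dir} can also be replaced by the density hypothesis of~\cite[Theorem 3.20]{source}, imposed on every convergent refining subsequence. In that case,~\eqref{poll} gives $\Phi_\mu^\circ(\hat x_\mu;d)\ge0$ for the refining directions $d$, hence on all of $T_X^{Cl}(\hat x_\mu)$. This is~\eqref{penstat} for Clarke's subdifferential and normal cone, and the theorem holds with these objects in Definition~\ref{def:kkt}.

Because part (b) holds for all scalarizations in the same run, it also controls the extent of the limit front.

\begin{corollary}\label{co:convex}
Under the assumptions of Theorem~\ref{th:main}, suppose that $X$ and all $f_j$ and $c_i$ are convex. Then, for every $y\in\Upsilon$, there is $\bar x\in\mathcal R_0$ with $F(\bar x)\le F(y)$. In particular, $\mathcal F=\mathcal P$.
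\end{corollary}

\begin{proof}
Apply Theorem~\ref{th:main}(b) to $s^u$, with $u=F(y)$. The weight $\lambda$ is supported on the indices that attain the maximum in $s^u(F(\bar x))$. By Proposition~\ref{pr:kkt}(c),
\[
\max_j\big(f_j(\bar x)-f_j(y)\big)=\lambda^\top\big(F(\bar x)-F(y)\big)\le0.
\]
Since $\mathcal R_0\subseteq\Upsilon$, the sets $F(\mathcal R_0)$ and $F(\Upsilon)$ have the same nondominated elements.
\end{proof}

Without convexity, a local method may miss some branches of the front. It cannot, however, stop partway along a regular one. Call an asymptotic Pareto-KKT point \emph{singular} if it is not weakly efficient or admits a weight with a zero component. Let $\Sigma$ be the closure of the image under $F$ of the singular points, a set that depends only on the problem. For instance, $F(x)=(x_1,1-x_1^2+x_2)$ has a concave front on the unit square, and $\Sigma$ meets it only at its two ends.

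\begin{theorem}\label{th:pieces}
Under the assumptions of Theorem~\ref{th:main}, every connected subset of $\mathcal P\setminus\Sigma$ is either contained in $\mathcal F$ or disjoint from it.
\end{theorem}

\begin{proof}
The set $\mathcal P\cap\mathcal F=\mathcal P\cap F(\mathcal R_0)$ is closed in $\mathcal P$. It suffices to show that, if $u\in\mathcal P\cap\mathcal F$ is the limit of points $u^r\in\mathcal P\setminus\mathcal F$, then $u\in\Sigma$.

Let $\bar x^r$ and its weight be given by Theorem~\ref{th:main}(b) for $s^{u^r}$, and put $t_r=s^{u^r}(F(\bar x^r))$. Minimality gives $t_r\le\|u-u^r\|_\infty$. Moreover, $t_r>0$, since $F(\bar x^r)\le u^r$ would imply $u^r=F(\bar x^r)\in F(\mathcal R_0)$. If all components of the weight are positive, then $F(\bar x^r)=u^r+t_r\one$, and $\bar x^r$ is not weakly efficient. So $\bar x^r$ is singular in any case. A limit point $\bar x\in\mathcal R_0$ of $\{\bar x^r\}$ satisfies $F(\bar x)\le u$. As $u\in\mathcal P$, we conclude that $u=F(\bar x)\in\Sigma$.
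\end{proof}

Proposition~\ref{pr:kkt}(b) turns Theorem~\ref{th:main} into a statement on Pareto-Clarke criticality when the constraints are smooth or convex. The last result of this section does so for arbitrary Lipschitz constraints and closed $X$. It uses the fact that the restoration step minimizes the distance.

\begin{theorem}\label{th:geom}
Let Assumptions~\ref{as:compact} and~\ref{as:select} and condition (N) hold, under sufficient decrease with $\bar\rho(t)=o(t^2)$. Suppose that~\eqref{eb} holds on $\mathcal S$. Then, for every scalarization $s$, some minimizer $\bar x$ of $s\circ F$ over $\mathcal R_0$ satisfies
\[
0\in\sum_{j=1}^m\lambda_j\,\partial f_j(\bar x)+N_\Upsilon(\bar x)\qquad\text{for some }\lambda\in\partial s(F(\bar x)).
\]
In particular, every point of $\mathcal F$ is the image of a Pareto-Clarke critical point of Problem~\eqref{MOO}.
\end{theorem}

\begin{proof}
Restoration points satisfy $\|y^*_k-x_k\|\le\dist(x_k,\Upsilon)$, so they are bounded. Let $\varphi=s\circ F$, and let $\Lambda$ be a Lipschitz constant of $\varphi$ and $C$ on a ball containing these points and a neighborhood of $\mathcal S$. Put $\mu=\Lambda M+1$ and apply Proposition~\ref{pr:key} with $\Psi(v,t)=s(v)+\mu\sqrt{t_+}$, along a subsequence such that $x^\ell\to\bar x$. Write $\eta_\ell=\sqrt{h(x^\ell)}$ and $b_\ell=\bar\rho(a_\ell)+\mu\sqrt{\bar\rho(a_\ell)}=o(a_\ell)$. Each trial point $y\in\bar X$ of the closing iteration satisfies
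\begin{equation}\label{exact}
\varphi(x^\ell)+\mu\eta_\ell\le\varphi(y)+\mu\sqrt{h(y)}+b_\ell.
\end{equation}

If $\eta_\ell>0$, take for $y$ the restoration point, which is within $M\eta_\ell$ of $x^\ell$. This gives $(1-\mu\sqrt{\xi(a_\ell)})\eta_\ell\le b_\ell$, so $\eta_\ell=o(a_\ell)$. Hence, $\bar x$ is feasible and, by Proposition~\ref{pr:key}(b), minimizes $\varphi$ over $\mathcal R_0$. Also, a point $z^\ell\in\Upsilon$ nearest to $x^\ell$ satisfies $\|z^\ell-x^\ell\|\le M\eta_\ell=o(a_\ell)$.

Given $w\in\Upsilon$ with $\|w-x^\ell\|=a_\ell$, condition (N) provides a poll point $y\in X$ within $\theta(a_\ell)a_\ell$ of $w$. Then $\sqrt{h(y)}\le\Lambda\theta(a_\ell)a_\ell$, so $y\in\bar X$ for large $\ell$. From~\eqref{exact},
\[
\varphi(z^\ell)\le\varphi(w)+\Lambda M\eta_\ell+(1+\mu)\Lambda\theta(a_\ell)a_\ell+b_\ell=\varphi(w)+o(a_\ell),
\]
uniformly in $w$. Proposition~\ref{pr:sphere}, with $Y=\Upsilon$, and~\eqref{chain} give the inclusion. It implies Pareto-Clarke criticality, because $T^{Cl}_\Upsilon(\bar x)$ is the polar of $N_\Upsilon(\bar x)$. For $u\in\mathcal F$, take $s=s^u$, as in Theorem~\ref{th:main}(c).
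\end{proof}

\section{Accuracy at Termination}\label{sec:rate}

A natural stopping test, used in~\cite{source} together with an evaluation budget, asks that all step sizes in the list fall below a tolerance $\eps$. If points that have met the tolerance are no longer selected, such a run is a single stage. We now bound the error of the list $L$ at the end of any stage with tolerance $\eps$.

\begin{assumption}\label{as:rate}
Condition (S) holds and $\bar\rho(t)\le\rho_0t^2$. A constant $B\ge1$ bounds the diameter of $X$, the norm of the Jacobian of $(F,C)$ on $X$, and the Lipschitz constant of this Jacobian on $X$.
\end{assumption}

\begin{theorem}\label{th:rate}
Under Assumption~\ref{as:rate}, there are $c,\bar\eps>0$, depending only on $m$, $B$, $\kappa$, $d_{\max}$, $\rho_0$, $\beta_1$, $\hmax$, $\xi$ and, in (b), on $M$, such that the following holds for $\eps\le\bar\eps$.
\begin{enumerate}
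\item[(a)] If all $f_j$ and $c_i$ are convex, then for every $y\in\Upsilon$ there is $x\in L$ with
\[
F(x)\le F(y)+c\sqrt\eps\,\one\qquad\text{and}\qquad\|C(x)_+\|\le c\sqrt\eps.
\]
\item[(b)] Without convexity of the functions, suppose that the restoration points satisfy $\|y_k^*-x_k\|\le M(\|C(x_k)_+\|+\alpha_k)$. Then, for every scalarization $s$, there are $x\in L$, $v\in\R^m$ with $\|v-F(x)\|\le\sqrt\eps$, and $\lambda\in\partial s(v)$, such that $\|C(x)_+\|\le c\sqrt\eps$ and, with $\nu=2C(x)_+/\sqrt\eps$,
\[
\max_{y\in X}\Big(\sum_j\lambda_j\nabla f_j(x)+\sum_i\nu_i\nabla c_i(x)\Big)^{\!\top}(x-y)\le c\sqrt\eps.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The constants in $\mathcal O(\cdot)$ depend only on the listed quantities. By~\eqref{minh}, we may assume $\min_Lh\le\hmax/4$. On $X$, the function $F$ varies by at most $B^2$ in norm and, since $\Upsilon\neq\emptyset$, $\|C_+\|\le B^2$.

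We begin with an estimate common to both parts. Let $\Psi$ be smooth and nondecreasing, and let $\Phi=\Psi\circ\bar F$. Suppose that $A$ bounds the norm and the Lipschitz constant of $\nabla\Phi$ on $X$, and that $\Psi(\bar F(z)+t\one)\le\Phi(z)+At$ for $z\in X$ and $t\in[0,1]$. Let $x$ minimize $\Phi$ over $L$, with closing iteration $k$ and step size $\alpha\le\eps/\beta_1$, and suppose that $h(x)\le\hmax/2$. Since $\sqrt h$ is $B$-Lipschitz on $X$, we have $P_k\cap X\subseteq\bar X$ for small $\eps$. If $d\in D_k$ and $x+\alpha d\in X$, Proposition~\ref{pr:key}(a) gives
\[
\Phi(x)\le\Phi(x+\alpha d)+A\rho_0\alpha^2\le\Phi(x)+\alpha\nabla\Phi(x)^\top d+A\alpha^2\big(d_{\max}^2/2+\rho_0\big).
\]
Thus, $\delta_k(\nabla\Phi(x))=\mathcal O(A\eps)$ and, by~\eqref{conform},
\begin{equation}\label{gap}
\max_{z\in X}\nabla\Phi(x)^\top(x-z)=\mathcal O(A\eps).
\end{equation}

(a) Take $\Psi(v,t)=\|(v-F(y))_+\|^2+\mu t$, with $\mu=\max\{1,4B^4/\hmax\}$. Then $A=\mathcal O(1)$. Comparing $x$ with the least infeasible point of $L$ gives $\mu h(x)\le B^4+\mu\hmax/4$, so $h(x)\le\hmax/2$. The function $\Phi$ is convex and vanishes at $y$. By~\eqref{gap},
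\[
\|(F(x)-F(y))_+\|^2+\|C(x)_+\|^2\le\Phi(x)\le\nabla\Phi(x)^\top(x-y)=\mathcal O(\eps).
\]

(b) Take $\Psi(v,t)=s_\mu(v)+\mu t$, with $\mu=\eps^{-1/2}\ge1$. Then $A=\mathcal O(\mu)$. The same comparison gives $\mu h(x)\le B^2+\mu\hmax/4$, so $h(x)\le\hmax/2$ for small $\eps$. With $\lambda=\nabla s_\mu(F(x))$, relation~\eqref{moreau} provides $v$, and~\eqref{gap} is the stationarity bound. If $\eta=\|C(x)_+\|>0$, Proposition~\ref{pr:key}(a) at the restoration point gives
\[
\mu(1-\xi(\alpha))\eta^2\le BM(\eta+\alpha)+(1+\mu)\rho_0\alpha^2.
\]
For small $\eps$, this reads $\eta^2\le2BM\sqrt\eps\,\eta+\mathcal O(\eps^{3/2})$, whence $\eta=\mathcal O(\sqrt\eps)$.
\end{proof}

Part (a) needs no constraint qualification. It also bounds the error in the opposite direction. Keep the points of $L$ with $\|C_+\|\le c\sqrt\eps$, and discard among them those dominated with respect to $F$. Then no feasible point improves all objectives of a remaining point by more than $c\sqrt\eps$. The hypothesis on $y_k^*$ in part (b) is of the type customary in inexact restoration~\cite{martinez}. Under sufficient decrease, it follows from~\eqref{eb} on $X$.

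This coverage does not come from filling $X$ with trial points. Take $\bar\rho(t)=t^2$, $\gamma=1$, coordinate directions, and no search step. The proof of Proposition~\ref{pr:stage} bounds the number of successes by $\mathcal O(\eps^{-2(m+1)})$, as in~\cite{wcc}. Each success adds at most $2n$ points, and each point is the iterate of $\mathcal O(\log(\alpha_0/\eps))$ unsuccessful iterations. The exponent of $1/\eps$ in the iteration count is therefore independent of $n$.

\section{Examples}\label{sec:ex}

All examples use coordinate directions, no search step, and the parameter values $\alpha_0=\gamma=1$, $\beta_1=\beta_2=1/2$, $\xi(\alpha)=\alpha^2/4$, and $\hmax=10$, taken from~\cite{source}. Subscripts on points now denote coordinates.

\subsection{The Selection Rule}

Let $X=[0,1]^2$, $F(x)=-x$, and $C(x)=(x_1-2x_2,\,x_2-2x_1)$, and start at the origin. All poll points around the origin are infeasible, so DMS with an extreme barrier never moves. If Algorithm~\ref{alg} always selects a feasible point, the origin is likewise its only iterate. The origin is Pareto-Clarke critical for $(F,h)$, although every other feasible point dominates it. Under Assumption~\ref{as:select}, Corollary~\ref{co:convex} shows that the solution $(1,1)$ is a refined point. Thus, the filter is essential here, and Assumption~\ref{as:select} cannot simply be dropped.

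\subsection{Dominated Refined Points}

Theorem~\ref{th:main}(c) does not extend to all feasible refined points, even when both (S) and (N) hold. Let $X=[-\frac12,\frac12]$, $f_1(x)=f_2(x)=-2x$, $C(x)=x$, and $\bar\rho(t)=t^2$, and start at $-\frac12$. Select a largest step size, breaking ties against $-\frac12$. The first iteration adds $\frac12$, which is never removed. We claim that no further feasible point enters the list.

At an iterate $z>0$ with step size $\alpha$, restoration returns $\alpha z/2>0$. If the poll point $z-\alpha$ is feasible, then $h(z)\le\alpha^2$, and $z$ itself rejects it.

Now let $-\frac12$ be selected with step size $\alpha\le\frac12$, and suppose that it is still the only feasible list point. Every other list point has had an unsuccessful iteration with step size $\alpha$. Let $z$ be the smallest positive one. If $z>\alpha$, the rejection of $z-\alpha$ and~\eqref{monotone} provide a list point $z'$ with
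\[
h(z')\le(z-\alpha)^2+\alpha^2<z^2,\qquad f_1(z')\le-2(z-\alpha)+\alpha^2<1.
\]
The first inequality forces $z'=-\frac12$, which the second excludes. So $z\le\alpha$, and $z$ rejects $-\frac12+\alpha$. This proves the claim.

It follows that $-\frac12$ is a feasible refined point, and it is not critical. The solution $0$ is also a refined point, by Corollary~\ref{co:convex}, but is approached only through infeasible iterates.

\subsection{The Order of the Error}

The last example shows that the exponent $1/2$ in Theorem~\ref{th:rate} cannot be increased. Given $0<\eps\le1/8$, put $b=\sqrt{\eps/2}\le1/4$ and $X=[-1,b]\times[0,1]^3$, and define
\[
f_{1,2}(x)=-x_1+(x_2-x_3)^2\pm x_4,\qquad c_{1,2}(x)=x_1\pm(x_2-x_3)-b(x_2+x_3).
\]
The problem is convex, and satisfies Assumption~\ref{as:rate} with constants independent of $\eps$.

\begin{proposition}
Run Algorithm~\ref{alg} on this problem from the origin, with integer lattices ($G=I$) and largest step sizes first, until all step sizes are at most $\eps$. The hypothesis of Theorem~\ref{th:rate}(b) holds with $M=1$, and neither conclusion of that theorem holds with a number smaller than $\sqrt{\eps/8}$ in place of $c\sqrt\eps$.
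\end{proposition}

\begin{proof}
Every iteration has a step size $\alpha>2b^2$ and the mesh $\alpha\mathbb Z^4$. We show by induction that all list points have the form $x=(w,0,0,t)$. Polling along $\pm e_1$ and $\pm e_4$ preserves this form, and polling along $-e_2$ or $-e_3$ leaves $X$.

At $x+\alpha e_2$ and $x+\alpha e_3$, both objectives increase by $\alpha^2$, and the violation is
\[
h'=(w+\alpha(1-b))_+^2+(w-\alpha(1+b))_+^2 .
\]
We check that $h'\ge h(x)=2w_+^2$, which is clear for $w\le0$. If $0<w<\alpha(1+b)$, then $h'\ge4w^2/(1+b)^2\ge2w^2$. If $w\ge\alpha(1+b)$, then $h'=2(w-b\alpha)^2+2\alpha^2\ge2w^2+2\alpha(\alpha-2b^2)\geq 2w^2$, since $w\le b$. So these two points are rejected.

Consider restoration at $x$, with $w>0$. The mesh point $(0,0,0,t)$ is feasible, so the restoration point $y$ satisfies $\|y-x\|\le w\le b$. In particular, $M=1$ is admissible and $y_2+y_3\le\sqrt2\,b$. If $y_1\ge\alpha$, convexity of $(\cdot)_+^2$ gives
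\[
h(y)\ge2\big(\alpha-\sqrt2\,b^2\big)^2\ge2\alpha^2\big(1-1/\sqrt2\big)^2>\alpha^2/8,
\]
whereas $\xi(\alpha)h(x)\le\alpha^2/32$. Hence, $y_1\le0$, and the distance bound forces $y=(0,0,0,t)$. The induction is complete.

The points $y(t')=(b,\frac12,\frac12,t')$, with $t'\in[0,1]$, are feasible. A list point $x=(w,0,0,t)$ satisfies
\[
\max_j\big(f_j(x)-f_j(y(0))\big)\ge b-w,\qquad\|C(x)_+\|=\sqrt2\,w_+ .
\]
One of these quantities is at least $b/2=\sqrt{\eps/8}$, which settles (a). For (b), convexity, $\nu^\top C(x)\ge0$, and $\nu^\top C(y(t))\le0$ bound the stationarity measure from below by $\lambda^\top(F(x)-F(y(t)))=b-w$. The same alternative applies.
\end{proof}

\section{Conclusions}\label{sec:end}

When step sizes are refined across its whole list, DMS-FILTER-IR performs a direct search on all monotone functions of the objectives and the constraint violation simultaneously. From this we obtained feasible refined points, stationarity for the original problem along the entire limit front, and the complete Pareto front of convex problems, with an error bound of sharp order. For smooth problems with bounds as unrelaxable constraints, all of this holds with coordinate directions.

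Two questions remain open. In the nonsmooth case, condition (N) generally requires poll sets whose size grows, however slowly, and we do not know whether a bounded size can be made to suffice. Also, the lower bound of Section~\ref{sec:ex} uses integer lattices, so it does not rule out a better order under sufficient decrease with exact restoration.

\end{document}
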